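# The Two-way Line Network beyond Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice codes let two users exchange messages through a chain of relays without accumulating noise, provided that each node hears only its neighbors. We study what remains possible without that assumption. First, consider $L$ equally spaced full-duplex nodes with a common power $P$ and known real gains $d^{-\beta}$ at distance $d$, where $\beta>1$. We show that the rate $\frac12\log P-O(\log\log P)$ is achievable in both directions at once, with a constant that depends only on $\beta$. This determines the capacity region to within $O(\log\log P)$ bits per user for every $L$. In our scheme the relays simulate a wave equation, and the data travel on wave packets that are almost orthogonal to all distant signals. Second, we show that arbitrary gains admit no such result when the users encode without feedback. With links of at most two hops, the gap to the cut-set bound can be $\frac12\log(L/\log L)-O(1)$ bits. With links of at most three hops, it can be $L/1000$ bits, a constant fraction of the cut-set bound.

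## I. Introduction

A relay between two users need not decode their messages in order to remove its noise. If the arriving signals lie on a common lattice, it can decode their sum. Song, Devroye, Shao and Ngo [1] used this fact in the line $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ to come within $\frac12\log3$ bit of the symmetric capacity, and they outlined an extension to longer lines.

In their model a node hears only its two neighbors. Under power-law path loss it hears every node, through gains that are not aligned. Treating the distant signals as noise leaves a rate that is bounded in the power. We ask whether the two directions can still share an arbitrarily long line at almost no cost.

**Past work.** Decoding a sum at a single relay was analyzed in [2], [3]. Nearest-neighbor lines appear in [1], [2], [4].

With path loss and one-way traffic, the decode-and-forward scheme of Xie and Kumar [5] achieves $\frac12\log(1+P)$ at any length. Time sharing therefore gives about $\frac14\log P$ per direction. Two-way protocols with links between all nodes were studied in [6]. However, any scheme in which some relay decodes both messages has sum rate at most $\frac12\log P+O(1)$.

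Quantize-map-and-forward [7] and noisy network coding [8] avoid that restriction, at a gap linear in $L$. Coarser quantization makes the gap logarithmic in $L$ for some networks [9]. At fixed power these guarantees become empty as $L$ grows. Computation alignment [10] has a gap independent of depth, but it requires fading. We know of no earlier scheme for the path-loss line with pre-log above $\frac14$ in both directions, uniformly in $L$.

On the converse side, Courtade and Özgür [11] and Wu and Özgür [12] obtained a linear gap to the cut-set bound from parallel copies of a relay channel; see also [13]. Those results place no limit on the length of a link.

**Contributions.** Theorem 5 shows that on the equally spaced line with equal powers and gains $d^{-\beta}$, $\beta>1$, both users can achieve $\frac12\log P-O(\log\log P)$ for every $L$. This doubles the pre-log of time sharing, and the new pre-log is optimal.

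The relays run a real-valued version of the recursion behind physical-layer network coding on a line [4]. We signal with wave packets, a standard tool of harmonic analysis [14]. The packets are decoded after polylogarithmically many steps, so noise never travels far. As in [15], long-range transmission alternates with local cooperation. The two users are attached by a random mapping argument adapted from [7].

Theorem 7 shows that some assumption on the gains is necessary. For users who encode without feedback, as in [1], links of two hops already allow an unbounded gap, and links of three hops allow a linear one. The three-hop example arranges the parallel copies of [11], [12] along a line. The two-hop example has no spare nodes for that, and instead makes descriptions of noise compete with data in transit.

**Outline.** Section II constructs the wave packets, and Section III gives the channel model. Section IV analyzes one epoch of wave propagation. Section V builds the code for the path-loss line. Section VI treats arbitrary gains, and Section VII concludes.

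## II. Preliminaries on wave packets and notation

### A. Notation

Logarithms are base 2 and $C(x)=\frac12\log(1+x)$. Coordinatewise rounding is written $\lfloor\cdot\rceil$. Inner products are linear in the first argument, and $1_S$ sets the coordinates outside $S$ to zero.

Fix $\beta>1$, let $P$ be large in terms of $\beta$, and put $\ell=\lceil\log P\rceil$ and $\eta=1/\ell$. We write $\mathrm{poly}$ for a bound $\ell^{c}$, where $c$ depends only on $\beta$ and may change between occurrences. Constants in $O(\cdot)$ also depend only on $\beta$, and never on $L$.

For a random vector $v$, define
$$\|v\|_*=\sup_{\|u\|=1}\big(E|\langle v,u\rangle|^2\big)^{1/2}.$$
This satisfies the triangle inequality, $\|\operatorname{Re}v\|_*\le\|v\|_*$, and $\|Bv\|_*\le\|B\|\,\|v\|_*$ for a fixed operator $B$.

Comparing volumes gives
$$\#\{z\in\mathbb Z^n:\|z\|^2\le n\sigma^2\}\le\big(2\pi e(\sigma+\tfrac12)^2\big)^{n/2}.\tag{1}$$
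Hence $n$ rounded i.i.d. samples of second moment at most $\sigma^2$, where $\sigma\ge1$, can be described with $n(\log\sigma+O(1))$ bits, with probability tending to one.

### B. Wave packets

Let $H$ be the operator on square-summable sequences over $\mathbb Z$ with zero diagonal and entries $|j-j'|^{-\beta}$ elsewhere. Writing $d^{-\beta}$ as a Gamma integral and summing the Poisson kernel gives its Fourier symbol:
$$\hat H(\theta)=2\sum_{d\ge1}\frac{\cos d\theta}{d^\beta}=\frac1{\Gamma(\beta)}\int_0^\infty y^{\beta-1}\,\frac{\cos\theta-e^{-y}}{\cosh y-\cos\theta}\,dy.\tag{2}$$
The symbol is even and continuous, and it decreases on $[0,\pi]$.

Choose $\lambda>0$ and $\mu$, both $O(1)$, so that $A=\lambda H+\mu I$ has $\hat A(0)=\cos\eta$ and $\hat A(\pi)=-\cos\eta$. Then $\omega=\arccos\hat A$ increases from $\eta$ to $\pi-\eta$ on $[0,\pi]$.

**Lemma 1.** There are $\delta,\rho\ge1/\mathrm{poly}$ with the following properties. First, $\omega(\delta)\le2\eta$. Second, $\omega$ and $(\sin\omega)^{-1/2}$ are analytic and bounded by $\mathrm{poly}$ on the complex $\rho$-neighborhood of $[\delta,2\pi-\delta]$.

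*Proof.* Put $\alpha=\min\{1,(\beta-1)/2\}$ and $\delta=\ell^{-3/\alpha}$. Since $1-\cos x\le2|x|^\alpha$, the series in (2) gives
$$\hat A(0)-\hat A(\delta)=O(\ell^{-3})\le\cos\eta-\cos2\eta .$$

Within distance a small constant times $\delta^2$ of the interval, the denominator in (2) has modulus at least $\frac12(1-\cos\delta)\cosh y$. So $\hat A$ is analytic and $O(\delta^{-2})$ there. By Cauchy's estimate, $\hat A'=O(\delta^{-4})$ within half that distance.

Thus $|\hat A|\le(1+\cos\eta)/2$ on a neighborhood of radius $1/\mathrm{poly}$. On that neighborhood, $\arccos\hat A$ and $(1-\hat A^2)^{-1/4}$ are analytic and bounded by $\mathrm{poly}$. ∎

Let $\chi$ be the indicator of $[-\frac12,\frac12]$ convolved with $\ell+1$ centered uniform densities of width $\eta/(\ell+1)$. Put $p=\sin(\pi\chi/2)$. Then $p$ is $\ell$ times continuously differentiable and is supported on $|u|\le(1+\eta)/2$. The integer translates of $\chi$ sum to one, and at most two are nonzero at any point. Therefore
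$$\sum_{z\in\mathbb Z}p(u-z)^2=1.\tag{3}$$

Given an integer $N$, place as many consecutive intervals of length $2\pi(1+\eta)/N$ as fit in $[\delta,\pi]$. Place their mirror images in $[\pi,2\pi-\delta]$. We call these intervals *bands*; there are at most $N$ of them. Band $m$ has center $\theta_m$ and velocity $v_m=\omega'(\theta_m)$.

For $\nu=(m,q)$ with $q\in\mathbb Z$, define the *packet*
$$\psi_\nu(t)_j=\frac{\sqrt N}{2\pi}\int_0^{2\pi}p\Big(\frac{N(\theta-\theta_m)}{2\pi}\Big)\frac{e^{i(j-qN)\theta-it\omega(\theta)}}{\sqrt{\sin\omega(\theta)}}\,d\theta .$$
Its *origin* is $qN$, and its *center* at time $t$ is $c_\nu(t)=qN+tv_m$. Since $\cos\omega=\hat A$, every packet solves the wave equation
$$\psi(t+1)+\psi(t-1)=2A\psi(t).\tag{4}$$

### C. Technical lemmas

**Lemma 2.** There is an integer $M$ with $\ell^2\le M\le\mathrm{poly}$ such that $|\omega'|,|\omega''|\le M$ on $[\delta,2\pi-\delta]$ and, for every $N\ge M$ and $|t|\le N^2$,
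$$|\psi_\nu(t)_j|\le\Big(\frac{MN}{|j-c_\nu(t)|}\Big)^{\ell}.$$

*Proof.* The bounds on $\omega'$ and $\omega''$ follow from Lemma 1 and Cauchy's estimate. Substituting $\theta=\theta_m+2\pi u/N$ gives
$$|\psi_\nu(t)_j|=N^{-1/2}\Big|\int_{-1}^1F(u)\,e^{2\pi iu(j-c_\nu(t))/N}\,du\Big|,$$
where
$$F=p\,(\sin\omega)^{-1/2}e^{-i\phi},\qquad \phi=t\,[\omega(\theta)-\omega(\theta_m)-v_m(\theta-\theta_m)].$$

Call a function of $u$ *tame* if, on the support of $p$, its $r$th derivative is at most $\mathrm{poly}^{\,r+1}$ for $0\le r\le\ell$, uniformly in $N$ and $t$. Three functions are tame:

- $\chi$, because $|\chi^{(r)}|\le(2(\ell+1)/\eta)^r$;
- $(\sin\omega)^{-1/2}$, by Lemma 1 and Cauchy's estimate;
- $\phi$, because $\phi(0)=\phi'(0)=0$ and $|\phi^{(r)}|\le N^2(2\pi/N)^r\sup|\omega^{(r)}|$ for $r\ge2$.

Faà di Bruno's formula has at most $r^r$ terms, so $e^{-i\phi}$ and $p$ are tame. By Leibniz's rule, $F$ is tame. Integrating by parts $\ell$ times proves the claim, with $M$ a sufficiently large power of $\ell$. ∎

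From now on fix
$$N=M^2,\qquad T=N^2,\qquad W=8MN,\qquad D=2MT.$$
All four are at most $\mathrm{poly}$.

The *window* of packet $\nu$ at time $t$ is $\{j:|j-c_\nu(t)|\le W\}$. For $-1\le t\le T$, it lies within distance $D$ of the origin. Let $d_m$ be $Nv_m$ rounded toward zero. The *destination* of the packet is $(q+d_m)N$, which is within $N$ of $c_\nu(T)$.

Let $\Psi(t)$ be the matrix with columns $\psi_\nu(t)$. Write $\Psi=\Psi^{\rm in}+\Psi^{\rm out}$, where $\Psi^{\rm in}$ keeps the entries inside the windows. For two time-dependent vectors, put
$$[x,\psi]_t=i\big(\langle x(t),\psi(t-1)\rangle-\langle x(t-1),\psi(t)\rangle\big).$$

**Lemma 3.** For $-1\le t\le T$:

(a) $\|\Psi(t)\|\le\mathrm{poly}$, and $[\operatorname{Re}\Psi s,\psi_\nu]_t=s_\nu$ for every finitely supported complex vector $s$.

(b) $\|\Psi^{\rm out}(t)\|\le P^{-2}$.

(c) The sum of $d_m$ over the bands in $[\delta,\pi]$ is $\frac T2(1-O(1/\ell))$.

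*Proof.* (a) Without the factor $(\sin\omega)^{-1/2}$ the packets would be orthonormal, by (3) and the disjointness of the bands. Thus $\|\Psi(t)\|\le(\sin\eta)^{-1/2}$.

In $[\psi_{\nu'},\psi_\nu]_t$, Parseval's identity produces the extra factor $i(e^{-i\omega}-e^{i\omega})/\sin\omega=2$. So this pairing is $2$ if $\nu'=\nu$, and $0$ otherwise. Since $\omega$ is even, the Fourier transform of $\bar\psi_{\nu'}$ has time dependence $e^{it\omega}$. The two terms of $[\bar\psi_{\nu'},\psi_\nu]_t$ therefore cancel.

(b) By Lemma 2, an entry outside the window has modulus at most $P^{-3}(W/|j-c_\nu(t)|)^2$. Every absolute column sum is therefore at most $2(1+W)P^{-3}$. Centers in one band are $N$ apart, so every absolute row sum is at most $2N(1+W/N)P^{-3}$. Schur's test gives the bound.

(c) The sum of $2\pi(1+\eta)v_m/N$ is a Riemann sum for
$$\int_\delta^\pi\omega'=\pi-O(\eta),$$
with error $O(M/N)$. Hence $\sum Nv_m=\frac T2(1-O(1/\ell))$. Rounding costs at most $N$. ∎

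## III. Channel model

There are $L\ge2$ full-duplex nodes. At each channel use, node $j$ receives
$$Y_j=\sum_{j'\ne j}h_{jj'}X_{j'}+Z_j.$$
The gains are real and known to all nodes. The noises are i.i.d. $\mathcal N(0,1)$, and every node has average power at most $P$. The *path-loss line* has $h_{jj'}=|j-j'|^{-\beta}$. A network has *range $r$* if $h_{jj'}=0$ whenever $|j-j'|>r$.

Codes are defined as in [1]. Nodes $1$ and $L$ hold independent uniform messages $w_a$ and $w_b$, of rates $R_a$ and $R_b$. Each sends a function of its own message alone. Each decodes the other message from its observations and its own message. The relays $\mathcal R=\{2,\dots,L-1\}$ send functions of their strictly earlier observations. A rate pair is achievable if the average error probability can be made to vanish.

The *cut-set region* consists of the pairs for which some input distribution satisfying the power constraints has
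$$R_a\le I(X_S;Y_{S^c}\mid X_{S^c})$$
for all $S$ containing $1$ but not $L$, and satisfies the corresponding inequalities for $R_b$. This region contains every achievable pair.

## IV. Wave packets in one epoch of the path-loss line

An *epoch* consists of $T$ channel uses, $t=0,\dots,T-1$. Two relays $g<g'$ serve as *gateways*, and we put $\Sigma=\{1,g,g',L\}$. During the epoch, packets carry data between relays while the users communicate with the gateways.

A packet is *admissible* if its origin lies in $[1,L]$ at distance more than $D$ from $\Sigma$. Its windows then lie in $\mathcal R\setminus\Sigma$.

*Inputs:* Let $1\le Q'\le Q\le P$. Each admissible packet has a symbol $s_\nu$, whose real and imaginary parts are uniform on the integers in $[-\sqrt Q,\sqrt Q]$. Other packets have $s_\nu=0$. Each $j\in\Sigma$ has a signal $f_j(t)\sim\mathcal N(0,Q')$, and $f_j=0$ elsewhere. All these variables are independent.

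*Relay operation:* Relay $j$ keeps a real state $x_j(t)$, and we set $x_j=0$ outside $\mathcal R$. The initial states are
$$x(t)=\operatorname{Re}\Psi^{\rm in}(t)s,\qquad t=-1,0.$$
To compute them, a relay needs only the symbols whose origins are within $2W$ of it. Node $j$ transmits $X_j(t)=x_j(t)+f_j(t)$, and each relay updates
$$x_j(t+1)=2\lambda Y_j(t)+2\mu x_j(t)-x_j(t-1).\tag{5}$$

**Lemma 4.** The following bounds hold uniformly in $L,g,g',Q,Q'$.

(a) Every state and every transmitted symbol has second moment at most $Q\cdot\mathrm{poly}$.

(b) For admissible $\nu$, there is an estimate $\hat s_\nu$ with $E|\hat s_\nu-s_\nu|^2\le\mathrm{poly}$. It depends only on $\lfloor x_j(T-1)\rceil$ and $\lfloor x_j(T)\rceil$ for $j$ within $3W$ of the destination of $\nu$.

(c) The observations at $\Sigma$ have the form $Y_\Sigma=Gf+\tilde Z$, where $\|G\|\le\mathrm{poly}$ and every coordinate of $\tilde Z$ has second moment at most $\mathrm{poly}$. The deterministic matrix $G$ is block lower triangular in time. Each diagonal block is the matrix of direct gains within $\Sigma$.

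*Proof.* Let $A_{\mathcal R}=1_{\mathcal R}A1_{\mathcal R}$. Equation (5) reads
$$x(t+1)=2A_{\mathcal R}x(t)-x(t-1)+\xi(t),\tag{6}$$
with $\xi=2\lambda1_{\mathcal R}(Hf+Z)$.

The operator $A_{\mathcal R}$ is symmetric and has norm less than one. The propagators of (6) are Chebyshev polynomials of the second kind in $A_{\mathcal R}$, and the one of degree $t$ has norm at most $t+1$. So for any initial values and any forcing $\xi$, the solution up to time $T$ satisfies
$$\|x(t)\|_*\le(T+1)\Big(\|x(-1)\|_*+\|x(0)\|_*+\sum_{t'=0}^{T-1}\|\xi(t')\|_*\Big).\tag{7}$$
Together with Lemma 3(a),(b), this proves (a).

By linearity, write $x=x^s+x^f+x^Z$ for the responses to $s$, $f$ and $Z$. By (7),
$$\|x^Z(t)\|_*\le\mathrm{poly},\qquad\|x^f(t)\|_*\le\sqrt{Q'}\,\mathrm{poly}.$$

Let $x^\circ=\operatorname{Re}\Psi s$, which solves (4) on all of $\mathbb Z$. No window of an admissible packet meets $\mathcal R^c\cup\Sigma$. Lemma 3(b) therefore gives
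$$\|1_{\mathcal R^c\cup\Sigma}\,x^\circ(t)\|_*\le1/P.\tag{8}$$
The difference $x^s-1_{\mathcal R}x^\circ$ solves (6) with initial values $-1_{\mathcal R}\operatorname{Re}\Psi^{\rm out}s$ and forcing $-2\cdot1_{\mathcal R}A1_{\mathcal R^c}x^\circ$. By (7) and (8),
$$\|x^s(t)-x^\circ(t)\|_*\le\mathrm{poly}/P\le1.\tag{9}$$

For (b), write $\psi=\psi_\nu$ and consider $[x,\psi]_T$. By Lemma 3(a), $x^\circ$ contributes exactly $s_\nu$. The contributions of $x^s-x^\circ$ and $x^Z$ have second moment at most $\mathrm{poly}$.

It remains to bound the contribution of $x^f$. We have $[x^f,\psi]_0=0$, and (4) and (6) give
$$[x^f,\psi]_{t+1}-[x^f,\psi]_t=2i\langle f(t),\lambda H\psi(t)\rangle-2i\langle\lambda Hf(t)+Ax^f(t),\,1_{\mathcal R^c}\psi(t)\rangle .$$
In the second term, $\|1_{\mathcal R^c}\psi(t)\|\le P^{-2}$. In the first term, $f$ is supported on $\Sigma$, and by (4),
$$\lambda H\psi(t)=\tfrac12\big(\psi(t+1)+\psi(t-1)\big)-\mu\psi(t).\tag{10}$$
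The right side is $O(P^{-2})$ on $\Sigma$. Summing over $t$ gives $E|[x^f,\psi]_T|^2\le1$.

Define $\hat s_\nu$ by evaluating $[x,\psi]_T$ with $\psi$ cut off outside its windows and with $x$ rounded. The cutoff changes the root mean square error by at most one, by Lemma 3(b). The rounding changes it by at most $\mathrm{poly}$. This proves (b).

For (c), take
$$Gf=\big(H(f+x^f)\big)_\Sigma,\qquad\tilde Z=\big(H(x^s+x^Z)+Z\big)_\Sigma .$$
The bound on $\|G\|$ follows from the propagator bound. The state $x^f(t)$ depends only on earlier values of $f$, which gives the triangular form. Identity (10) also holds for $x^\circ$, so (8) bounds $Hx^\circ$ on $\Sigma$. Now (9) and the bound on $x^Z$ give the bound on $\tilde Z$. ∎

Identity (10) is the reason that the packets and the gateway signals can share the channel. The field of a single node decays only polynomially, but the total field of a packet is as localized as the packet itself.

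## V. Two-way line network with path loss

Packets near a gateway cannot be used. We therefore move the gateways from epoch to epoch, so that each location is obstructed only rarely.

**Theorem 5.** For every $\beta>1$ there is a constant $c(\beta)$ with the following property. On the path-loss line with any $L\ge2$ and $P\ge4$, all nonnegative rates
$$R_a,R_b<\tfrac12\log P-c(\beta)\log\log P$$
are simultaneously achievable. Conversely, every achievable pair has $R_a,R_b\le C(\zeta(2\beta)P)$, where $\zeta$ is the Riemann zeta function.

*Proof.* The converse follows from the cuts $\{1\}$ and $\{L\}$.

For achievability, we may assume that $P$ is large, by increasing $c(\beta)$. Put $K=\ell^2$. If $L<10KD$, keep the relays silent. The direct link then supports
$$C\big(P(L-1)^{-2\beta}\big)\ge\tfrac12\log P-O(\log\ell)$$
in both directions.

Assume now that $L\ge10KD$. An epoch of *type* $k\in\{1,\dots,K\}$ uses the gateways
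$$g_k=1+3kD,\qquad g'_k=L-3kD.$$
These $2K$ nodes and the two users are pairwise at least $3D$ apart. Choose $Q=P/\ell^{c_1}$, with $c_1=c_1(\beta)$ large enough that the second moments in Lemma 4(a) are at most $P/2$.

Transmission takes $B$ *rounds*. A round consists of $n$ epochs of each type, followed by a *local phase*. We let $n\to\infty$ first and $B\to\infty$ afterward.

*Codebook generation:* Every codebook below has i.i.d. entries. It is drawn independently for each round, each sender or link, and each type where applicable. A link that has no data yet carries a fixed message known to all.

It suffices to bound the probability of a first error, so we analyze the run in which all intermediate decoding is correct. In that run, the index of each transmitted word is independent of the codebooks used at the same time. Hence the $n$ epochs of one type in one round are i.i.d., with the distribution of Section IV.

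*Local links:* In the local phase, each relay sends a Gaussian codeword of power one. Its neighbors decode this word, treating all other signals as noise. Every pair of adjacent relays can thus communicate in both directions at any rate below the positive constant $C(1/(1+2\zeta(2\beta)))$. Data advance one hop per round.

We use these links for two tasks. Before an epoch, each symbol $s_\nu$ is delivered to the relays within $2W$ of its origin. After the epoch, each relay's two rounded final states are delivered to the relays within $3W$ of it.

For each epoch, a given link carries $O(W)$ symbols and $O(W)$ states. Each takes $O(\ell)$ bits, by (1). The load is therefore $O(nKW\ell)$ bits per link per round.

*Packet links:* The origin of a packet encodes data into the $n$ symbols $s_\nu$ of one type. Its destination decodes from the $n$ estimates $\hat s_\nu$. By Lemma 4(b), the integer pair $s_\nu-\lfloor\hat s_\nu\rceil$ has entropy $O(\log\ell)$. Consequently
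$$I(s_\nu;\hat s_\nu)\ge\log Q-O(\log\ell).$$
By the channel coding theorem, the packet reliably carries $\log P-O(\log\ell)$ bits per epoch in which it is admissible. A packet with origin in $[g_1,g'_1]$ is admissible for at least $K-1$ types.

*Pipes between gateways:* For a band with $d_m>0$, the packet links $qN\to(q+d_m)N$ form $d_m$ disjoint chains, one for each residue of $q$ modulo $d_m$. By Lemma 3(c), there are $\frac T2(1-O(1/\ell))$ rightward chains in total. By symmetry there are equally many leftward chains.

Give each gateway pair a fraction $1/K$ of every chain. Data from $g_k$ enter a rightward chain at its first node in $[g_k,g'_k]$ and leave at its last node in that interval. Leftward data are routed symmetrically. The remaining distance at each end is at most $D$ and is covered by local links.

This gives each gateway pair a reliable pipe in each direction, carrying
$$n\Big(1-\frac1K\Big)\frac T2\big(1-O(1/\ell)\big)\big(\log P-O(\log\ell)\big)=nT\big(\tfrac12\log P-O(\log\ell)\big)\tag{11}$$
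bits per round. By buffering, all pipes have the same delay of $\Delta\ge1$ rounds, where $\Delta$ does not depend on $n$ or $B$.

A local link carries the entering and leaving traffic of at most one gateway. This adds $O(nT\ell)$ bits per round. The ratio of the length of the local phase to the $nKT$ channel uses in the epochs is therefore
$$O(\ell W/T+\ell/K)=O(1/\ell).\tag{12}$$

*Encoding at the users and gateways:* Split each message into $K$ equal parts, one for each type. Fix a type $k$. Write $a,b$ for its two message parts and $g,g'$ for its gateways.

Let $\hat Y_j^\tau\in\mathbb Z^{nT}$ be the rounded observations of node $j$ during the epochs of this type in round $\tau$. By Lemma 4(c), the observations at $\Sigma$ have second moment at most $Q'\cdot\mathrm{poly}$. Choose $Q'=Q/\ell^{c_2}$, with $c_2=c_2(\beta)$ large enough that, by (1) and (11), the pipes can carry $\hat Y_g^\tau$ and $\hat Y_{g'}^\tau$.

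In round $\tau$, each $j\in\Sigma$ selects its word $f_j^\tau\in\mathbb R^{nT}$ from a codebook with $\mathcal N(0,Q')$ entries. The indices are as follows:

- node $1$ uses $a$, and node $L$ uses $b$;
- node $g'$ uses $\hat Y_g^{\tau-\Delta}$, and node $g$ uses $\hat Y_{g'}^{\tau-\Delta}$.

For $\tau\le\Delta$, the gateways use a fixed index.

Let $G$ act on each of the $n$ epochs separately. By Lemma 4(c), the law of large numbers and (1), with probability tending to one,
$$\hat Y_j^\tau=\lfloor(Gf^\tau)_j\rceil+E_j^\tau,\qquad E_j^\tau\in\mathcal E.\tag{13}$$
Here $\mathcal E$ is a fixed set of integer vectors with $\log|\mathcal E|=O(nT\log\ell)$.

*Decoding:* A *pattern* is a choice of $E_j^\tau\in\mathcal E$ for all $j\in\{g,g',L\}$ and all $\tau$. Given the codebooks, a message pair and a pattern determine a *run* through (13). Node $L$ looks for the unique $a$ which, together with $b$ and some pattern, reproduces its rounded observations.

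Fix $b$, two parts $a\ne a'$, and two patterns. We bound the probability, over the codebooks, that the two runs agree at node $L$ in every round.

Put $h=(3kD)^{-\beta}\ge1/\mathrm{poly}$. By Lemma 4(c), the submatrices of $G$ from $1$ to $g$ and from $g'$ to $L$ have determinant $h^T$ per epoch. Since $h_{gg'}\le h$ and $h_{L1}\le h/3$, the submatrix from $(1,g')$ to $(g,L)$ has determinant
$$(h^2-h_{gg'}h_{L1})^T\ge(2h^2/3)^T.$$

Condition on the codebooks before round $\tau$. The word $f_1^\tau$ of the second run is independent of all other words used in that round by either run. The same holds for $f_{g'}^\tau$ if the runs disagreed at $g$ in round $\tau-\Delta$. Agreement at a node confines a linear image of these fresh words to a unit cube.

Put $\pi_n=(Q'h^2)^{-nT/2}$. Bounding the Gaussian density by its maximum gives three conditional bounds for round $\tau$:

- agreement at $g$ has probability at most $\pi_n$;
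- if $f_{g'}^\tau$ is fresh, agreement at $L$ has probability at most $\pi_n$;
- if $f_{g'}^\tau$ is fresh, agreement at both has probability at most $\pi_n^2$.

Now fix the set of rounds in which the runs agree at $g$. Each $\tau\le B-\Delta$ contributes a factor $\pi_n$. This factor arises at $g$ in round $\tau$ if $\tau$ belongs to the set, and at $L$ in round $\tau+\Delta$ otherwise. Summing over sets, the probability of agreement at $L$ throughout is at most $2^B\pi_n^{B-\Delta}$.

There are $|\mathcal E|^{6B}$ pairs of patterns. By a union bound over these pairs and over $a'$, the error probability vanishes when $a$ has
$$nT\Big[(B-\Delta)\tfrac12\log(Q'h^2)-O(B\log\ell)\Big]$$
bits. The symmetric argument applies to $b$ at node $1$.

*Power and rate:* By the law of large numbers, every node meets its power constraint with probability tending to one. A node that is about to exceed its total energy budget falls silent, and we count this as an error. The numbers of links and rounds do not depend on $n$. So the total error probability vanishes, and some deterministic choice of codebooks does at least as well as the average.

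Sum over the $K$ types, divide by the total time using (12), and let $B\to\infty$. The rate in each direction is
$$\frac{\frac12\log(Q'h^2)-O(\log\ell)}{1+O(1/\ell)}=\tfrac12\log P-O(\log\log P).\qquad∎$$

*Remark.* In [7]–[9], the final decoder pays for the noise of every relay. Here the packet destinations remove the noise after each epoch. The final decoder searches only over the perturbations at two gateways and at itself.

## VI. Limits to extensions: arbitrary gains

In this section $P=1$, and the proofs use nats. Put $h_0=\frac12\ln2\pi e$.

The next lemma concerns two listeners. The second can obtain the full benefit of the first one's observation only by receiving a large amount of information about noise. Wu, Barnes and Özgür [16] proved this phenomenon for a separate digital link. We need a version in which the first listener transmits causally in the same band. Its proof, in the Appendix, uses a single-letterization from [17].

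**Lemma 6.** Let $\Omega,\Theta$ be random variables, and let $x\in\mathbb R^n$ be a function of $\Omega$ with $E\|x\|^2\le n\sigma$. Let $Z,Z'$ be independent standard Gaussian vectors, independent of $(\Omega,\Theta)$. Suppose that
$$U_t=x_t+Z_t,\qquad V_t=x_t+f_t(U^{t-1},\Theta)+Z'_t,$$
where all second moments are finite. Put $J=I(\Omega;V|\Theta)/n$ and $\kappa=h(V|\Omega,\Theta)/n-h_0$. Then
$$J\le\tfrac12\ln(2+2\sigma)-e^{-2\kappa}/200 .$$

**Theorem 7.** In the model of Section III, each of the following cases has a network and a rate $R^*$ such that $(R^*,R^*)$ lies in the cut-set region.

(a) For every $L=4m\ge8$, the network has range two, and every achievable pair satisfies $R_a\le R^*-\frac12\log(L/\log L)+O(1)$ bits. The constant is absolute.

(b) For every $L=3m$, the network has range three, $R^*\le2L$ bits, and every achievable pair satisfies $R_a\le R^*-L/1000$ bits.

*Proof.* Both networks have $m$ stages. In each stage, one *talker* reaches two *listeners* with gain $\sqrt\sigma$. Put
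$$c=\tfrac12\ln(1+2\sigma),\qquad c'=\tfrac12\ln(2+2\sigma),\qquad R^*=mc.$$
Then $0\le c'-c\le1/(4\sigma)$. A *strong* link is one of point-to-point capacity $mc$. All gains not specified below are zero.

We evaluate cuts with independent standard Gaussian inputs. The value of a cut is at least that of any submatrix of its gain matrix. In particular, a cut crossed by a strong link has value at least $R^*$.

*Construction for (a):* Take $\sigma=m$. Stage $k$ has talker $4k-1$ and listeners $4k-2$ and $4k$. The link $4k-2\to4k$ has gain $\gamma_k$, where $\frac12\ln(1+\gamma_k^2)=kc$. Strong links join consecutive odd nodes in both directions. The links $4k\to4k+2$ for $k<m$, and $L\to L-1$, are also strong.

A strong path leads from $L$ to $1$, which settles the cuts for $R_b$. Consider a cut $S$ for $R_a$ that no strong link crosses. It contains all odd nodes.

If $S$ contains no even node, every stage contributes $c$. Otherwise, its last even node must have the form $4k-2$. The link $4k-2\to4k$ and the later stages then form a block diagonal submatrix of value $kc+(m-k)c=R^*$.

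*Converse for (a):* Let $\Omega$ consist of both messages and the noises at the odd nodes. Since node $L$ encodes without feedback, $\Omega$ determines the input of every talker.

Let $V^{(k)}$ be the output sequence of node $4k$, with $V^{(0)}$ constant. Lemma 6 applies to stage $k$ with $\Theta=V^{(k-1)}$; call the resulting quantities $J_k$ and $\kappa_k$. For $I_k=I(\Omega;V^{(k)})/n$, the chain rule gives
$$I_k\le I_{k-1}+J_k.\tag{14}$$
The power constraints and $\gamma_k^2\ge\sigma$ also give
$$I_k\le\frac1nI(\Omega,V^{(k-1)};V^{(k)})\le\tfrac12\ln\big(1+(\sqrt\sigma+\gamma_k)^2\big)-\kappa_k\le kc+\ln2-\kappa_k.\tag{15}$$

Put $u_k=kc'-I_k$. By (14) and Lemma 6,
$$u_k\ge u_{k-1}+e^{-2\kappa_k}/200,\qquad u_0=0.$$
By (15), $\kappa_k\le u_k+\ln2\le u_m+\ln2$. Therefore $u_me^{2u_m}\ge m/800$, which implies
$$u_m\ge\tfrac12\ln(m/\ln m)-3.$$
Fano's inequality gives $R_a\le I_m+o(1)$, and $I_m\le R^*+\frac14-u_m$. This proves (a).

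*Construction for (b):* Take $\sigma=1000$, so that $R^*\le2L$ bits. Stage $k$ has talker $3k-2$ and listeners $3k-1$ and $3k$. The link $3k-1\to3k$ has gain $\sqrt\sigma$. Strong links join consecutive talkers in both directions. The links $3k\to3k+3$ for $k<m$, and $L\to L-2$, are also strong.

Again a strong path leads from $L$ to $1$. A cut for $R_a$ that no strong link crosses contains every talker and no node $3k$. Each stage then contributes $c$, whichever side contains $3k-1$.

*Converse for (b):* Let $\Omega$ consist of the messages and the talkers' noises, and let $V^{(k)}$ be the output of node $3k$. Lemma 6 and (14) apply as before. The signal from node $3k-3$ is a function of $V^{(k-1)}$, so
$$J_k+\kappa_k=\frac1nh(V^{(k)}|V^{(k-1)})-h_0\le\tfrac12\ln(1+4\sigma)\le c+\tfrac12\ln2 .$$

If $\kappa_k\ge0.35$, this gives $J_k\le c-0.003$. Otherwise Lemma 6 gives
$$J_k\le c'-e^{-0.7}/200\le c-0.0022 .$$
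By (14) and Fano's inequality, the gap is at least $0.0022m$ nats. This exceeds $L/1000$ bits. ∎

## VII. Conclusion

On an equally spaced full-duplex line with equal powers and gains $d^{-\beta}$, $\beta>1$, both users can come within $O(\log\log P)$ bits of their cut-set bounds at once, however long the line is. With arbitrary gains and no feedback at the users, links of two hops already rule out a constant gap.

The constant $c(\beta)$ in our proof is large, so Theorem 5 is a high-SNR statement. We do not know whether its $\log\log P$ term can be removed, or whether it extends to irregularly placed nodes. The worst-case gap at range two also remains open. It is at least logarithmic in $L$ by Theorem 7, and at most linear by [8].

## Appendix: Proof of Lemma 6

Put $U'_t=x_t+Z'_t$ and $\Xi_t=(\Theta,U^{t-1},V_{t+1}^n)$. The noise $Z'_t$ is independent of $(\Xi_t,\Omega,U_t)$, and $V_t-U'_t$ is a function of $\Xi_t$. All entropies below are finite, because of the Gaussian noises and the finite second moments.

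*Reduction to one coordinate.* Telescoping $h(U^{t-1},V_t^n|\Theta)$ over $t$ gives
$$h(V|\Theta)-h(U|\Theta)=\sum_t\big[h(U'_t|\Xi_t)-h(U_t|\Xi_t)\big].$$
The same identity conditioned on $\Omega$ gives $n\kappa=\sum_t\kappa_t$, where $\kappa_t=h_0-h(U_t|\Xi_t,\Omega)$. Define
$$\epsilon_t=\tfrac12\ln4\pi e-h(U'_t|\Xi_t)+h(U_t|\Xi_t)-h(U_t|\Xi_t,\Omega),$$
and let $\epsilon$ be the average of the $\epsilon_t$. Subtracting the two identities gives
$$J=\frac1nh(U|\Theta)-h_0+\tfrac12\ln2-\epsilon\le\tfrac12\ln(2+2\sigma)-\epsilon.\tag{16}$$

*The bound for one coordinate.* Fix $t$ and omit it from the random variables. Let $\varphi$ be the $\mathcal N(0,2)$ density, and set
$$\iota(u,u')=\ln\frac{p_{U|\Xi,\Omega}(u)\;p_{U'|\Xi}(u')}{p_{U|\Xi}(u)\;\varphi(u'-u)},\qquad\iota=\iota(U,U').$$
Since $E(U'-U)^2=2$, we have $E\iota=\epsilon_t$. The variables $U$ and $U'$ are independent given $(\Xi,\Omega)$. Averaging over $\Omega$ given $\Xi$ therefore shows that
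$$Ee^{-\iota}\le E\iint p_{U|\Xi}(u)\,\varphi(u'-u)\,du\,du'=1.$$

For all real $y$ we have $e^{-y}-1+y\ge y^2/(2+|y|)$. By Jensen's inequality,
$$\epsilon_t\ge\frac{(E|\iota|)^2}{2+E|\iota|}.$$
Hence $\epsilon_t\ge0$ and $E|\iota|\le\epsilon_t+\sqrt{2\epsilon_t}$.

Given $(\Xi,\Omega)$, draw an independent copy $(\tilde U,\tilde U')$ of $(U,U')$. In the mixed difference of $\iota$, only the cross term of $\ln\varphi$ survives:
$$\iota(U,U')-\iota(\tilde U,U')-\iota(U,\tilde U')+\iota(\tilde U,\tilde U')=-\tfrac12(U-\tilde U)(U'-\tilde U').$$
Each term on the left has the distribution of $\iota$. The difference $U'-\tilde U'$ is $\mathcal N(0,2)$ and is independent of $U-\tilde U$. Taking absolute values and expectations gives
$$E|U-\tilde U|\le4\sqrt\pi\,E|\iota|.$$

The Laplace density maximizes entropy for a given absolute moment, so
$$h(U|\Xi,\Omega)\le h(U-\tilde U)\le\ln\big(2e\,E|U-\tilde U|\big).$$
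Combining these bounds,
$$e^{-\kappa_t}\le8\sqrt{e/2}\,\big(\epsilon_t+\sqrt{2\epsilon_t}\big).$$

*Averaging.* Jensen's inequality over $t$ gives $e^{-\kappa}\le9.4(\epsilon+\sqrt{2\epsilon})$. The fresh noise $Z'$ ensures that $\kappa\ge0$, so this inequality forces $\epsilon\ge e^{-2\kappa}/200$. Substituting in (16) proves the lemma. ∎

## References

[1] Y. Song, N. Devroye, H.-R. Shao and C. Ngo, "Lattice coding for the two-way two-relay channel," arXiv:1212.1198, 2012.

[2] M. P. Wilson, K. Narayanan, H. Pfister and A. Sprintson, "Joint physical layer coding and network coding for bidirectional relaying," *IEEE Trans. Inf. Theory*, 2010.

[3] W. Nam, S.-Y. Chung and Y. H. Lee, "Capacity of the Gaussian two-way relay channel to within 1/2 bit," *IEEE Trans. Inf. Theory*, 2010.

[4] S. Zhang, S. C. Liew and P. P. Lam, "Hot topic: Physical-layer network coding," *Proc. ACM MobiCom*, 2006.

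[5] L.-L. Xie and P. R. Kumar, "A network information theory for wireless communication: Scaling laws and optimal operation," *IEEE Trans. Inf. Theory*, 2004.

[6] S. J. Kim, N. Devroye and V. Tarokh, "A class of bi-directional multi-relay protocols," *Proc. IEEE ISIT*, 2009.

[7] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[8] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, 2011.

[9] R. Kolte, A. Özgür and A. El Gamal, "Capacity approximations for Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2015.

[10] U. Niesen, B. Nazer and P. Whiting, "Computation alignment: Capacity approximation without noise accumulation," *IEEE Trans. Inf. Theory*, 2013.

[11] T. A. Courtade and A. Özgür, "Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cut-set bound plausible?" *Proc. IEEE ISIT*, 2015.

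[12] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2018.

[13] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[14] A. Córdoba and C. Fefferman, "Wave packets and Fourier integral operators," *Comm. Partial Differential Equations*, 1978.

[15] A. Özgür, O. Lévêque and D. N. C. Tse, "Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks," *IEEE Trans. Inf. Theory*, 2007.

[16] X. Wu, L. P. Barnes and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, 2019.

[17] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, 2022.
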